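# Inference for causal survival forests from honesty alone

Claude

*Autonomous unpublished manuscript*

## Abstract

The confidence intervals of causal survival forests are justified by a central limit theorem in which each tree sees a vanishing fraction of the data. In practice, each tree sees half. We construct intervals that cover the true conditional treatment effect at any subsampling fraction below one, for any honest splitting rule and in any dimension, provided the effective sample size grows and the bias is negligible. No limit distribution is needed. When the little bags look Gaussian, our 95% interval is 2% longer than the usual one. For some honest forests, the usual interval has coverage near one half and percentile intervals have coverage near zero. The guarantee follows from a finite-sample theorem that turns mean unbiasedness into confidence intervals for general statistics.

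## 1 Introduction

Causal survival forests (Cui, Kosorok, Sverdrup, Wager and Zhu, 2023) use right-censored observational data to estimate
$$\tau(x)=\mathbb E[y(T_i(1))-y(T_i(0))\mid X_i=x],$$
where $T_i(0),T_i(1)$ are potential survival times and $y$ is a transformation such as $y(t)=t\wedge h$. Much of their appeal is that each prediction comes with a confidence interval.

The argument for this interval has two steps. First, honesty and an orthogonal score make the forest's estimating equation nearly unbiased. Second, trees are grown on subsamples of size $\ell=n^\gamma$ with $\gamma<1$. The forest is then asymptotically linear, hence normal, and half-sampling estimates its variance.

The second step does not apply to the method as it is used. The simulations and the HIV analysis of Cui et al. take $\ell=n/2$, and their Remark 5 points out that the defaults were not chosen to satisfy the theory. At this subsample size, higher-order Hoeffding terms need not vanish, and subsampled trees need not be asymptotically normal (Bühlmann and Yu, 2002).

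We show that the second step can be dispensed with. We group trees into little bags, as the existing method does, but replace the between-bag variance with two weighted averages of the ordered bag scores. There are three main findings.

1. The resulting interval covers the *mean* of an arbitrary square-integrable statistic computed on a fraction $q<1$ of the data, up to a negligible padding. The one condition is that revealing a few observations barely moves that mean (Theorem 2).
2. Honesty implies this condition. The interval therefore covers $\tau(x)$ for every honest, undersmoothed causal survival forest whose effective sample size grows (Theorem 3). When the bags look Gaussian, it is the usual interval with $1.96$ replaced by $2.00$ (Proposition 4).
3. A new interval is needed. At $\ell=n/2$, no variance-based or percentile interval attains 95% coverage for all honest forests, whatever its critical value (Proposition 5).

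Section 2 describes the forest and the interval, and Section 3 states the results. All proofs are in the Appendix.

### 1.1 Related work

Asymptotic normality of subsampled forests was proved by Mentch and Hooker (2016) for $\ell=o(\sqrt n)$. Wager and Athey (2018), Athey, Tibshirani and Wager (2019) and Peng, Coleman and Mentch (2022) allow larger $\ell=o(n)$ under conditions that make the linear term dominant. Xu, Zhu and Shao (2024) estimate the variance without bias for $\ell\le n/2$ and prove ratio consistency for $\ell=o(\sqrt n)$; see also O'Connell (2026). One can instead make a single honest split for the whole forest, as in Lechner and Mareckova (2022), but then part of the sample is never used for estimation. We know of no earlier coverage guarantee for $\tau(x)$ with nearly Wald length when $\ell\asymp n$, the honest split is redrawn for each tree, and the splitting rule is arbitrary.

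Classical resampling theory requires asymptotic linearity (Wu, 1990) or a limit law (Politis and Romano, 1994). Following Hartigan (1969), the HulC of Kuchibhotla, Balakrishnan and Wasserman (2024) requires only median unbiasedness. At the 95% level it is about 50% wider than a Wald interval, which Paul and Kuchibhotla (2024) reduce to about 25%. Kuchibhotla et al. observe that mean unbiasedness offers no comparable route to inference. Yet honesty supplies exactly mean unbiasedness. It is also the more general notion, since median unbiasedness concerns the mean of a sign.

Our proof uses the localization lemma of Kannan, Lovász and Simonovits (1995) and the invariance principle of Mossel, O'Donnell and Oleszkiewicz (2010). Our condition on the mean adapts the notion of resilience from Mossel (2020), who also conditions on influential coordinates in finite product spaces. The weights are a mixture of the distortions of Wang (2000). The Neyman–Pearson bound behind them is familiar from randomized smoothing (Cohen, Rosenfeld and Kolter, 2019).

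## 2 Causal survival forests and their little bags

We observe i.i.d. $Z_i=(X_i,W_i,U_i,\Delta_i)$, $i=1,\dots,n$. Here $W_i\in\{0,1\}$ is the treatment, $U_i=T_i\wedge C_i$ and $\Delta_i=1\{T_i\le C_i\}$. The covariate space is arbitrary. It may change with $n$, as may the distribution and the target point $x$. The constant $\eta\in(0,1/2)$ is fixed.

**Assumption 1** *(Identification).* We have $|y|\le1/\eta$ and $y(t)=y(h)$ for $t\ge h$. Further, $T_i=T_i(W_i)$, $\{T_i(0),T_i(1)\}\perp W_i\mid X_i$ and $T_i\perp C_i\mid X_i,W_i$. The propensity score $e$ takes values in $[\eta,1-\eta]$. Censoring has a conditional hazard $\lambda^C_w$ on $[0,h]$, and its conditional survival function satisfies $S^C_w(h|\cdot)\ge\eta$.

### 2.1 Doubly robust scores

Let $m(x)=\mathbb E[y(T_i)\mid X_i=x]$, $Q_w(s|x)=\mathbb E[y(T_i)\mid X_i=x,W_i=w,T_i\wedge h>s]$ and $\Delta_i^h=\Delta_i\vee1\{U_i\ge h\}$. The score of Cui et al. at a candidate effect $t$ can be written
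$$\psi^i_t=\{W_i-\hat e(X_i)\}\big[\hat Y_i-\hat m(X_i)-t\{W_i-\hat e(X_i)\}\big],$$
$$\hat Y_i=\frac{\Delta_i^h\,y(U_i)+(1-\Delta_i^h)\,\hat Q_{W_i}(U_i\wedge h|X_i)}{\hat S^C_{W_i}(U_i\wedge h|X_i)}-\int_0^{U_i\wedge h}\frac{\hat\lambda^C_{W_i}(s|X_i)}{\hat S^C_{W_i}(s|X_i)}\,\hat Q_{W_i}(s|X_i)\,ds .$$

**Assumption 2** *(Bounded nuisance estimates).* We have $\eta\le\hat e\le1-\eta$, $|\hat m|\le1/\eta$, $|\hat Q_w|\le1/\eta$ and $\hat\lambda_w^C\ge0$. For $s\le h$, $\hat S_w^C(s|\cdot)=\exp(-\int_0^s\hat\lambda^C_w)\ge\eta$.

### 2.2 Honest forests

Fix $q\in(0,1)$. A *bag* $H$ is a uniformly random ordered list of $\lfloor qn\rfloor$ distinct indices. The bootstrap of little bags (Sexton and Laake, 2009; Athey et al., 2019) has $q=1/2$.

We divide the bag evenly into a fixed number of folds, possibly one. In each fold we grow the same number of trees, at least $n/\ell$, by a common procedure. Each tree independently draws a subsample of size $\ell$ from its fold. It divides this subsample at random into a splitting sample $J$ and an estimation sample $I$.

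**Assumption 3** *(Honesty).* A tree's partition and nuisance estimates depend only on the observations in $J$ and in the other folds, the covariates in $I$, and random seeds. The leaf containing $x$ holds at least $k$ members of $I$.

The splitting rule is otherwise unrestricted, and may be the greedy rule of Cui et al. One fold and $q=1/2$ permit $\ell=\lfloor n/2\rfloor$, while several folds permit cross-fitting.

A tree's score is the average of $\psi_t^i$ over the members of $I$ in the leaf containing $x$. The bag score $\Psi(t)$ is the average of the scores of the trees in the bag. It is affine in $t$, with slope $-V_H$ for some $V_H\in[\eta^2,1]$. We write $\mathbb P^*$ and $\mathbb E^*$ for probability and expectation over bags and seeds, given the data. The forest estimate $\hat\tau(x)$ solves $\mathbb E^*\Psi(t)=0$.

### 2.3 A tail-weighted interval

Fix $\alpha\in(0,1)$ and set $z=\Phi^{-1}(1-\alpha/2)$. Fix also
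$$\kappa>\kappa_q:=\sqrt{q/(1-q)},$$
for example $\kappa=1.01\,\kappa_q$. With $N$ standard normal, define a distribution function on $[0,1]$ by
$$g(u)=\mathbb E\,\Phi\big(\Phi^{-1}(u)+\kappa|z+N|\big),$$
and put $\bar g(u)=1-g(1-u)$.

A *bag statistic* is a variable $F=f(Z_H,\omega)$, where $f$ is measurable and $\omega$ is an independent seed. If $\mathsf q_F$ is its quantile function under $\mathbb P^*$, let
$$L^*(F)=\int_0^1\mathsf q_F(u)\,dg(u),\qquad U^*(F)=\int_0^1\mathsf q_F(1-u)\,dg(u).\tag{1}$$
With $B$ sampled bags, $L^*$ gives weight $g(b/B)-g((b-1)/B)$ to the $b$-th smallest value, and $U^*$ gives that weight to the $b$-th largest.

Let $v_n=\ell/(nk)$, which bounds the order of the variance of the forest's noise. For a sequence $\epsilon_n\to0$, our confidence set is
$$\mathcal C_n=\big\{t:\ L^*(\Psi(t))\le\epsilon_n\sqrt{v_n}\ \text{ and }\ U^*(\Psi(t))\ge-\epsilon_n\sqrt{v_n}\big\}.\tag{2}$$
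The functionals in (1) are monotone and satisfy $L^*\le\mathbb E^*\le U^*$. Hence $\mathcal C_n$ is an interval containing $\hat\tau(x)$.

## 3 Asymptotics and inference

### 3.1 Intervals for unbiased statistics

The weights come from a Gaussian model in which the data are a standard normal vector $\mathbf N$ and a bag is $\sqrt q\,\mathbf N+\sqrt{1-q}\,\mathbf N'$. Call $\Pi:\mathbb R^D\to[0,1]$ *$\kappa$-regular* if $\Pi\equiv0$, $\Pi\equiv1$, or $\Phi^{-1}\circ\Pi$ is finite and $\kappa$-Lipschitz. In this model, the probability of any event about the bag is a $\kappa_q$-regular function of the data.

The mean of a statistic is an integral of tail probabilities. The next lemma controls a sum of such probabilities, with no penalty for their number or for the dimension.

**Lemma 1.** *If $\Pi_1,\dots,\Pi_m$ are $\kappa$-regular, then with probability at least $1-\alpha$,*
$$\sum_j\bar g(\Pi_j(\mathbf N))\le\sum_j\mathbb E\,\Pi_j(\mathbf N)\le\sum_jg(\Pi_j(\mathbf N)).$$

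Our main theorem transfers this bound to i.i.d. observations $Z_1,\dots,Z_n$ in any space. For a bag statistic $F_0$, define
$$\delta_d(F_0)=\mathbb E\max_{S\subseteq\{1,\dots,n\},\ |S|\le d}\big|\mathbb E[F_0\mid Z_S]\big| .$$
The empty set is included. Thus $\delta_d$ is small when $F_0$ is nearly centered and remains so after any $d$ observations are revealed.

**Theorem 2.** *There is a constant $C$, depending only on $(\alpha,q,\kappa)$, with the following property. Let $0<\epsilon<1/3$, $d=\lceil C\log(1/\epsilon)\rceil\le n$ and $s>0$. Let $F=F_0+R$ be a sum of integrable bag statistics with $\mathbb EF_0^2\le s^2$. Then*
$$\mathbb P\big[L^*(F)\le\epsilon s,\ U^*(F)\ge-\epsilon s\big]\ \ge\ 1-\alpha-C\Big\{\epsilon+\frac{\mathbb E|R|}{\epsilon s}+e^{C\log^3(1/\epsilon)}\,\frac{\delta_d(F_0)}{s}\Big\}.$$
*The same bound holds if (1) is computed from $B\ge\epsilon^{-C}$ independently sampled bags.*

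Taking $F=\hat\theta_H-\theta$ gives the interval $[L^*(\hat\theta_H)-\epsilon s,\ U^*(\hat\theta_H)+\epsilon s]$ for a parameter $\theta$. This covers U-statistics of any order up to $qn$ and any degree of degeneracy, provided $\delta_d$ is small. The bound $s$ enters the interval only through $\epsilon s$, so it may be crude.

**Remark 1.** The theorem does not require stability: one observation may change the realized value of $F_0$ completely. Some condition like the one on $\delta_d$ is unavoidable. Take $q=1/2$ and binary $Z_i$ such that a bag is all zeros with probability $1/2$. Set $F=1$ in that case and $F=-1$ otherwise. Then $\mathbb EF=0$, yet with probability tending to $1/4$ every bag reports $1$.

### 3.2 Pointwise confidence intervals

For a given tree, define
$$r(x')=|\tau(x')-\tau(x)|+|\hat e-e|\big(|\hat e-e|+|\hat m-m|\big)+\sum_{w=0,1}\int_0^h|\hat Q_w-Q_w|\,|\hat\lambda^C_w-\lambda^C_w|\,ds,$$
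with all nuisance functions evaluated at $x'$. Let $\bar r$ be the average of $r(X_i)$ over the members of $I$ in the leaf containing $x$.

**Assumption 4** *(Negligible bias).* Uniformly over trees, $\mathbb E\bar r=o(\epsilon_n\sqrt{v_n})$.

This combines the undersmoothing and product-rate requirements of Cui et al. Under their Assumption 8, with a bounded censoring hazard, Cauchy–Schwarz shows that the nuisance part of $\mathbb E\bar r$ is $o(b_n^2+b_nc_n+c_n^2+c_nd_n)$ in their notation.

**Theorem 3.** *Suppose that Assumptions 1–4 hold, $v_n\to0$, $\epsilon_n\to0$ and $\log^3(1/\epsilon_n)=o(\log(1/v_n))$. Then*
$$\liminf_{n\to\infty}\mathbb P[\tau(x)\in\mathcal C_n]\ge1-\alpha .$$
*It suffices to use $\epsilon_n^{-C}$ bags, for a constant $C$.*

If $v_n$ decays polynomially, one may take $\epsilon_n=\exp\{-(\log n)^{1/4}\}$, which is smaller than every negative power of $\log n$. The padding in (2) is then negligible relative to any standard error of order $\sqrt{v_n}/\mathrm{polylog}(n)$, and $n^{o(1)}$ bags suffice.

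For example, let $\tau$ be Lipschitz and let leaves have mean diameter $O((k/\ell)^c)$ for some $c>0$, as for the balanced random-split trees of Wager and Athey (2018). Suppose the nuisance part of $\mathbb E\bar r$ decays at some polynomial rate. Then Theorem 3 applies with $\ell=\lfloor n/2\rfloor$ and $k=n^\beta$ for all small $\beta>0$.

We turn to length. Let $\hat s^2=\operatorname{Var}^*\Psi(\hat\tau(x))$ and $\hat\sigma=\kappa_q\hat s/\mathbb E^*V_H$. For $q=1/2$, this is the half-sampling standard error that the bootstrap of little bags approximates. Put $a=3+\kappa^2$.

**Proposition 4.** *Suppose that Assumptions 1–3 hold.*

*(i) If $(\mathbb E\bar r^a)^{1/a}=O(\sqrt{v_n})$ uniformly over trees, then $\mathcal C_n$ has length $O_p(\sqrt{v_n})$.*

*(ii) Suppose that the $\mathbb P^*$-law of $\Psi(\hat\tau(x))/\hat s$ converges in probability to $N(0,1)$ in the Wasserstein distance of order $a$. Suppose also that $\operatorname{Var}^*V_H=o_p(1)$ and $\epsilon_n\sqrt{v_n}=o_p(\hat s)$. Then the endpoints of $\mathcal C_n$ are*
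$$\hat\tau(x)\pm\big\{(\kappa/\kappa_q)\,\mathbb E|z+N|+o_p(1)\big\}\,\hat\sigma .$$

For $\alpha=0.05$ we have $\mathbb E|z+N|\approx1.979$, so $\kappa=1.01\kappa_q$ gives a multiplier just below $2$. The conditions in (ii) concern only the distribution of the bags, which is observable.

### 3.3 Variance and percentile intervals do not suffice

Let $\hat\tau_H$ be the root of a single bag's score. For $c>0$ and $b\in[1,2]$, consider
$$\mathcal I_{c,b}=\hat\tau(x)\pm c\,\big(\mathbb E^*|\hat\tau_H-\hat\tau(x)|^b\big)^{1/b}.$$
By Markov's inequality, any percentile interval at a fixed level is contained in some $\mathcal I_{c,1}$. In the example behind the next result $V_H$ is constant, so $\mathcal I_{z,2}$ is exactly the usual interval $\hat\tau(x)\pm z\hat\sigma$.

**Proposition 5.** *Let $q=1/2$, $\ell=\lfloor n/2\rfloor$, $k\to\infty$ and $k=o(n)$. For every $c>0$, $b\in[1,2]$ and $\gamma>0$, there are a distribution and a forest satisfying Assumptions 1–3, with $r\equiv0$, such that*
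$$\limsup_{n\to\infty}\mathbb P[\tau(x)\in\mathcal I_{c,b}]\le\gamma+\tfrac12\,1\{b=2\}.$$

The tails of our weights therefore cannot be made much lighter. If $g(u)=O(u^\rho)$ for some $\rho>1/2$, then $[L^*(\hat\tau_H),U^*(\hat\tau_H)]$ lies inside some $\mathcal I_{c,b}$ with $b<2$, by (4) below and Markov's inequality. Our choice has $g(u)=u^{1/(1+\kappa^2)+o(1)}$ as $u\to0$, and this exponent approaches $1/2$ as $\kappa\downarrow\kappa_{1/2}=1$.

**Remark 2.** The results have several limits.

- When $\ell\asymp n$, Theorem 3 requires the leaf size to grow.
- Assumption 3 excludes out-of-bag nuisance estimates shared by all trees, since these can carry outcomes from $I$ into the splits.
- Proposition 5 uses a specially designed splitting rule. It does not say that the usual interval fails for the greedy rule.
- We have not optimized constants or studied finite-sample performance. The tail weights may call for many bags in practice.

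# Appendix

Throughout, $|\cdot|$ is the Euclidean norm and $C$ may change from line to line. In Sections A and B, the notation is unrelated to the survival model and $C$ depends only on $(\alpha,q,\kappa)$. Afterwards $C$ may also depend on $\eta$ and the number of folds.

## A Proof of Lemma 1

We first record some properties of the weights. For $t\ge0$, the map $u\mapsto\Phi(\Phi^{-1}(u)+t)$ has derivative $\exp\{-t\Phi^{-1}(u)-t^2/2\}$. So $g$ is continuous, increasing and concave, and $\bar g(u)\le u\le g(u)$. Also,
$$g(\Phi(v))=\mathbb P[N'-\kappa|z+N|\le v]\le2\Phi\big((v+\kappa z)/\sqrt{1+\kappa^2}\big),$$
where $N'$ is an independent standard normal. Together with concavity, this gives
$$|g(u)-g(u')|\le g(|u-u'|)\le C|u-u'|^{1/(2+\kappa^2)},\tag{3}$$
and $\bar g$ has the same modulus of continuity. By Fubini's theorem,
$$U^*(F)=\int_0^\infty g(\mathbb P^*[F>t])\,dt-\int_{-\infty}^0\{1-g(\mathbb P^*[F>t])\}\,dt,\tag{4}$$
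and $L^*$ obeys the same formula with $\bar g$ in place of $g$.

We use two published results.

*Localization* (Kannan et al., 1995, Corollary 2.4). Let $\mathcal O\subset\mathbb R^D$ be an open ball. Let $\phi_1$ be bounded and lower semicontinuous, and $\phi_2$ continuous, on $\mathbb R^D$. If $\int_{\mathcal O}\phi_1>0$ and $\int_{\mathcal O}\phi_2=0$, then there is a log-concave probability measure $\nu_0$ on a segment, possibly a single point, with $\int\phi_1\,d\nu_0>0$ and $\int\phi_2\,d\nu_0=0$.

*Contraction* (Caffarelli, 2000). A probability measure on $\mathbb R$ whose density is $e^{-t^2/2}$ times a log-concave function is the image of $N(0,1)$ under a 1-Lipschitz map.

*Proof of Lemma 1.* Let $\mu=\sum_j\mathbb E\Pi_j(\mathbf N)$, and define the open sets
$$\mathcal B(t)=\Big\{w:\sum_j\bar g(\Pi_j(w))>t\Big\}\cup\Big\{w:\sum_jg(\Pi_j(w))<t\Big\}.$$
Suppose that $\mathbb P[\mathbf N\in\mathcal B(\mu)]>\alpha$. For a ball $\mathcal O$, put $\mu'=\sum_j\mathbb E[\Pi_j(\mathbf N)\mid\mathbf N\in\mathcal O]$. As $\mathcal O\uparrow\mathbb R^D$ we have $\mu'\to\mu$. By Fatou's lemma, we can fix $\mathcal O$ so that $\mathbb P[\mathbf N\in\mathcal B(\mu')\mid\mathbf N\in\mathcal O]>\alpha$.

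Apply localization to
$$\phi_1=(1_{\mathcal B(\mu')}-\alpha)\,e^{-|w|^2/2},\qquad\phi_2=\Big(\sum_j\Pi_j-\mu'\Big)e^{-|w|^2/2},$$
and let $\nu$ be the probability measure proportional to $e^{-|w|^2/2}\nu_0(dw)$. Then $\nu(\mathcal B(\mu'))>\alpha$ and $\sum_j\int\Pi_j\,d\nu=\mu'$.

By contraction, applied in arclength, $\nu$ is the law of $w(N)$ for a 1-Lipschitz curve $w:\mathbb R\to\mathbb R^D$. Since $\mathbb P[|N|>z]=\alpha$, some $u\in[-z,z]$ has $w(u)\in\mathcal B(\mu')$.

On the other hand, $|N-u|$ is stochastically smaller than $|N+z|$. Regularity therefore gives
$$\mathbb E\,\Pi_j(w(N))\le\mathbb E\,\Phi\big(\Phi^{-1}\{\Pi_j(w(u))\}+\kappa|N-u|\big)\le g\{\Pi_j(w(u))\}.$$
In the same way, $\mathbb E\,\Pi_j(w(N))\ge\bar g\{\Pi_j(w(u))\}$. Summing over $j$ shows that $w(u)\notin\mathcal B(\mu')$, a contradiction. ∎

## B Proof of Theorem 2

We generate the data in two stages. Let $\mathcal G=(Z_i^b:i\le n,\ b\le M)$ be an i.i.d. array with $M\ge2$. Let $\sigma_1,\dots,\sigma_n$ be independent of it and i.i.d. uniform on $\{1,\dots,M\}$, and set $Z_i=Z_i^{\sigma_i}$. Given $\mathcal G$, the sample space is finite. Lemma 6 makes this space Gaussian outside a set $K$ of influential coordinates. Lemma 7 shows that conditioning on $\mathcal G$ and $\sigma_K$ nearly preserves the mean.

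**Lemma 6.** *Let $\pi(\sigma)=\mathbb E_H\,\phi(H,\sigma_H)$, where $\phi$ takes values in $[0,1]^m$. Let $0<\gamma<1/2$, $\Lambda=\log(mM/\gamma)$ and $n\ge C\Lambda$. There are a set $K$ with $|K|\le e^{C\Lambda^2}$ and a $[0,1]^m$-valued function $\Pi=\Pi(\sigma_K,\mathbf N)$, with $\mathbf N$ a standard normal vector independent of $\sigma$, such that:*

*(a) every $\Pi_j(\sigma_K,\cdot)$ is $\kappa$-regular;*

*(b) $\mathbb E\,\big|\mathbb E[\Pi-\pi\mid\sigma_K]\big|\le\gamma$;*

*(c) $|\mathbb E\chi(\Pi)-\mathbb E\chi(\pi)|\le\gamma$ for every 1-Lipschitz $\chi:\mathbb R^m\to\mathbb R$.*

*Proof. Step 1: independent inclusions.* Put $p_2=\kappa^2/(1+\kappa^2)>q$, $p_1=(q+p_2)/2$ and $\theta=p_1/p_2<1$. Take independent $B_i\sim\mathrm{Bernoulli}(p_2)$ and $B_i'\sim\mathrm{Bernoulli}(\theta)$, and set $Y_i=B_i\sigma_i$ and $Y_i'=B_i'Y_i$.

Let $f'(Y')$ be the average of $\phi(H,\sigma_H)$ over bags contained in $\{i:Y'_i\ne0\}$, or zero if there are none. Let $f(Y)=\mathbb E[f'(Y')\mid Y]\in[0,1]^m$. By symmetry,
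$$\mathbb E[f(Y)\mid\sigma]=(1-\beta)\pi,\qquad\beta=\mathbb P[\mathrm{Bin}(n,p_1)<\lfloor qn\rfloor]\le e^{-2(p_1-q)^2n}.$$
Since $n\ge C\Lambda$, we have $\beta\sqrt m\le\gamma/4$.

*Step 2: polynomial expansion.* Choose $\mathbf e:\{1,\dots,M\}\to\mathbb R^{M-1}$ so that $(1,\mathbf e)$ is an orthonormal basis under the uniform law. Then $|\mathbf e|^2=M-1$. Together with the constant, the block
$$\xi_i=\Big(\frac{B_i-p_2}{\sqrt{p_2(1-p_2)}},\ \frac{B_i\,\mathbf e(\sigma_i)}{\sqrt{p_2}}\Big)$$
is an orthonormal basis for functions of $Y_i$. So $f=\mathcal P(\xi)$ for a polynomial $\mathcal P$ whose monomials contain at most one variable from each block. We call such a polynomial multilinear, and write $c_T\in\mathbb R^m$ for the coefficient of the monomial $T$.

Expand $f'$ similarly, with coefficients $c'_T$, in the blocks $\xi'_i$ built from $(B_iB'_i,p_1)$. Then $\sum_T|c'_T|^2\le m$. Each coordinate of $\mathbb E[\xi_i'\mid Y_i]$ is a multiple of the corresponding coordinate of $\xi_i$. The factor is $\{\theta(1-p_2)/(1-p_1)\}^{1/2}$ for the first coordinate and $\theta^{1/2}$ for the others. Hence $|c_T|^2\le\theta^{\deg T}|c'_T|^2$.

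Let $\mathrm{Inf}_i$ be the sum of $|c_T|^2$ over monomials involving block $i$. Since $j\theta^j\le1/(1-\theta)$,
$$\sum_{\deg T>D}|c_T|^2\le m\theta^D,\qquad\sum_i\mathrm{Inf}_i\le\frac m{1-\theta}.\tag{5}$$
By multilinearity, $(1-\beta)\pi=\mathcal P^\circ\big((\mathbf e(\sigma_i))_i\big)$, where $\mathcal P^\circ(w)=\mathcal P\big((0,\sqrt{p_2}\,w_i)_i\big)$. The coefficients of $\mathcal P^\circ$ are no larger than those of $\mathcal P$.

*Step 3: invariance.* Let $K=\{i:\mathrm{Inf}_i>\iota\}$, with $\iota$ chosen below. We follow Mossel et al. (2010) to replace the blocks outside $K$ by standard normal vectors.

All blocks involved are centered, have identity covariance, and satisfy $\mathbb E\langle w,\xi\rangle^4\le\Gamma_0|w|^4$ with $\Gamma_0=CM$. For any real multilinear $P$ of degree at most $D$ in independent blocks of this kind,
$$\mathbb EP^4\le\Gamma^D(\mathbb EP^2)^2,\qquad\Gamma=\max(16,3\Gamma_0).\tag{6}$$
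To see this, write $P=P_0+\langle P_1,\xi_n\rangle$, expand, and use $4|uv^3|\le2u^2v^2+2v^4$ to get
$$\mathbb EP^4\le\mathbb EP_0^4+8\,\mathbb E[P_0^2|P_1|^2]+3\Gamma_0\,\mathbb E|P_1|^4 .$$
Induction on the number of blocks and Minkowski's inequality give $\mathbb EP_0^4\le\Gamma^D(\mathbb EP_0^2)^2$ and $\mathbb E|P_1|^4\le\Gamma^{D-1}(\mathbb E|P_1|^2)^2$. Cauchy–Schwarz for the middle term then yields (6).

Let $\chi$ be 1-Lipschitz, and convolve it with a normal density of covariance $t^2I_m$. This changes $\chi$ by at most $t\sqrt m$ and bounds its third directional derivatives by $Ct^{-2}$. Truncate $\mathcal P$ at degree $D$, and replace the blocks outside $K$ one at a time. In each replacement, the Taylor terms of order at most two have equal expectations. By (6), the remainder for block $i$ has expectation at most $Ct^{-2}\Gamma^D\mathrm{Inf}_i^{3/2}$. By (5), the total change in $\mathbb E\chi(\mathcal P)$ is at most
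$$2\sqrt{m\theta^D}+2t\sqrt m+Ct^{-2}\Gamma^Dm\sqrt\iota .\tag{7}$$
The same bound holds for $\mathcal P^\circ$.

Choose $D=\lceil C\Lambda\rceil$ and $t=\gamma/(24\sqrt m)$, and then $\iota=e^{-C'\Lambda^2}$ with $C'$ a large constant. This makes (7) at most $\gamma/4$. The bound on $|K|$ follows from (5).

*Step 4: construction of $\Pi$.* Keep $\tilde\xi_i=\xi_i$ for $i\in K$. For $i\notin K$, put
$$\tilde\xi_i=\big(N_i'',\ \sqrt{p_2}\,\mathbf N_i+\sqrt{1-p_2}\,\mathbf N_i'\big),$$
with independent standard normal ingredients, and let $\mathbf N=(\mathbf N_i)_{i\notin K}$. With $\operatorname{clip}$ the projection onto $[0,1]^m$, define
$$\tilde\pi=\mathbb E[\mathcal P(\tilde\xi)\mid\sigma_K,\mathbf N],\qquad\Pi=\mathbb E[\operatorname{clip}\mathcal P(\tilde\xi)\mid\sigma_K,\mathbf N].$$
Since $\mathcal P(\xi)\in[0,1]^m$, applying (7) to $\chi=\operatorname{dist}(\cdot,[0,1]^m)$ gives $\mathbb E|\Pi-\tilde\pi|\le\gamma/4$.

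Moreover, $\tilde\pi$ is $\mathcal P^\circ$ evaluated at $\mathbf e(\sigma_i)$ for $i\in K$ and at $\mathbf N_i$ for $i\notin K$. Thus $\mathbb E[\tilde\pi\mid\sigma_K]=(1-\beta)\mathbb E[\pi\mid\sigma_K]$, which proves (b). The bound (7) for $\mathcal P^\circ$ proves (c).

Finally, $p_2/(1-p_2)=\kappa^2$, so $\Pi_j(\sigma_K,w)=\mathbb E\varphi(\kappa w+\mathbf N')$ for some $[0,1]$-valued $\varphi$. The Neyman–Pearson lemma for a normal shift gives
$$\Pi_j(\sigma_K,w')\le\Phi\big(\Phi^{-1}\{\Pi_j(\sigma_K,w)\}+\kappa|w-w'|\big)$$
for all $w,w'$, which is (a). ∎

**Lemma 7.** *Let $F_0$ be a bag statistic with $\mathbb EF_0^2\le1$. If the set $K$ is a function of $\mathcal G$ with $|K|\le k_0$, then for every $d\ge1$,*
$$\mathbb E\,\big|\mathbb E[F_0\mid\mathcal G,\sigma_K]\big|\le\Big\{\frac1{(1-q)M}+q^d\Big\}^{1/2}+\{4M(k_0+1)\}^d\,\delta_d(F_0).$$

*Proof.* The variable $G=\mathbb E^*F_0$ is a U-statistic whose symmetrized kernel has second moment at most one. Let $V_j$ be the total second moment of the kernel's Hoeffding components of order $j$, so that $\sum_jV_j\le1$. Write $G=\sum_SG_S(Z_S)$ for the Hoeffding decomposition of $G$. Then
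$$\sum_{|S|=j}\mathbb EG_S^2=\binom{\lfloor qn\rfloor}{j}\binom nj^{-1}V_j\le q^jV_j .$$

For $b\in\{1,\dots,M\}^S$, let $Z_S^b=(Z_i^{b_i})_{i\in S}$. Define
$$G_S^\circ=\sum_bc_b\,G_S(Z_S^b),\qquad c_b=\prod_{i\in S}\big(1\{b_i=\sigma_i\}-1/M\big).$$
By degeneracy, the variables $G_S(Z_S^b)$ are orthogonal for distinct pairs $(S,b)$. Also $\sum_bc_b^2=c_{\sigma_S}=(1-1/M)^{|S|}$. Conditioning on $\sigma$, we find that the differences $G_S-G_S^\circ$ are orthogonal, with
$$\mathbb E(G_S-G_S^\circ)^2=\{1-(1-1/M)^{|S|}\}\,\mathbb EG_S^2\le\frac{|S|}M\,\mathbb EG_S^2 .$$
Consequently $G^\circ=\sum_{|S|\le d}G_S^\circ$ satisfies
$$\mathbb E(G-G^\circ)^2\le\sum_{j\le d}\frac{jq^j}{M}V_j+\sum_{j>d}q^jV_j\le\frac1{(1-q)M}+q^d.$$

Averaging $G_S^\circ$ over any one $\sigma_i$ with $i\in S$ gives zero. Hence
$$\mathbb E[G^\circ\mid\mathcal G,\sigma_K]=\sum_{S\subseteq K,\ |S|\le d}G_S^\circ,$$
a sum of at most $(k_0+1)^d$ terms. Let $\Xi$ be the maximum of $|\mathbb E[F_0\mid Z_S=Z_S^b]|$ over $|S|\le d$ and all $b$. The inclusion–exclusion formula for $G_S$ and the bound $\sum_b|c_b|\le2^d$ give $|G_S^\circ|\le4^d\Xi$.

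Given $\mathcal G$, a maximizing pair $(S,b)$ satisfies $\sigma_S=b$ with probability at least $M^{-d}$. Therefore $\mathbb E\Xi\le M^d\delta_d(F_0)$. Since $\mathbb E[F_0\mid\mathcal G,\sigma_K]=\mathbb E[G\mid\mathcal G,\sigma_K]$, the lemma follows. ∎

*Proof of Theorem 2.* By scaling, take $s=1$. After enlarging $C$, we may assume that $\epsilon$ is smaller than any given constant and that $1/\epsilon$ is an integer.

*Step 1: discretization.* Let $A=\epsilon^{-2}$, $m=2\epsilon^{-4}$ and $t_j=-A+j\epsilon^2$. Put
$$\bar F=-A+\epsilon^2\sum_{j=1}^m1\{F>t_j\},\qquad\pi_j=\mathbb P^*[F>t_j].$$
Then $(F\wedge A)-\epsilon^2\le\bar F\le F\vee(-A)$. Since $(|F_0|-A)_+\le F_0^2/A$,
$$\mathbb E(|F|-A)_+\le\epsilon^2+\mathbb E|R|,\qquad\mathbb E|\bar F-F_0|\le2\epsilon^2+2\mathbb E|R|.\tag{8}$$

For $w\in[0,1]^m$, let
$$l(w)=-A+\epsilon^2\sum_j\bar g(w_j),\qquad u(w)=-A+\epsilon^2\sum_jg(w_j).$$
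By (4), $L^*(\bar F)=l(\pi)$ and $U^*(\bar F)=u(\pi)$. Using (4) again, with $\bar g(v)\le v\le g(v)$,
$$L^*(F)\le l(\pi)+\epsilon^2+\mathbb E^*(|F|-A)_+,\qquad U^*(F)\ge u(\pi)-\mathbb E^*(|F|-A)_+ .$$
By (8) and Markov's inequality, $\mathbb E^*(|F|-A)_+\le\epsilon/4$ except with probability $4\epsilon+4\mathbb E|R|/\epsilon$. It therefore suffices to bound from below the probability that $l(\pi)\le\epsilon/2$ and $u(\pi)\ge-\epsilon/2$.

Let $\mathcal D=\{w\in[0,1]^m:l(w)\le\epsilon/4,\ u(w)\ge-\epsilon/4\}$. By (3), there is $\zeta=\epsilon^{C}$ with $2Ag(\zeta)\le\epsilon/4$. The two required inequalities then hold whenever $\operatorname{dist}(\pi,\mathcal D)<\zeta$.

*Step 2: Gaussian comparison.* Take $M=\epsilon^{-4}$ and $\gamma=\epsilon^4\zeta$. Given $\mathcal G$, the vector $\pi$ has the form required by Lemma 6, with $\Lambda\le C\log(1/\epsilon)$. The lemma supplies $K$ and $\Pi$, and its construction is measurable in $\mathcal G$. Set
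$$\mu=-A+\epsilon^2\sum_j\mathbb E[\Pi_j\mid\mathcal G,\sigma_K].$$
By Lemma 6(b), $\mu$ is within $\epsilon^2m\gamma\le2\epsilon^2$ of $\mathbb E[\bar F\mid\mathcal G,\sigma_K]$ in $L^1$. Now use (8), and apply Lemma 7 with $d=\lceil4\log(1/\epsilon)/\log(1/q)\rceil$ and $k_0=e^{C\log^2(1/\epsilon)}$. This gives
$$\mathbb E|\mu|\le C\epsilon^2+2\mathbb E|R|+e^{C\log^3(1/\epsilon)}\delta_d(F_0).\tag{9}$$

Lemma 1, applied given $(\mathcal G,\sigma_K)$, shows that $l(\Pi)\le\mu\le u(\Pi)$ with probability at least $1-\alpha$. Hence
$$\mathbb P[\Pi\notin\mathcal D]\le\alpha+4\,\mathbb E|\mu|/\epsilon .$$
Finally, Lemma 6(c) with $\chi=\min\{\zeta,\operatorname{dist}(\cdot,\mathcal D)\}$ gives
$$\mathbb P[\operatorname{dist}(\pi,\mathcal D)\ge\zeta]\le\mathbb E\chi(\pi)/\zeta\le\mathbb P[\Pi\notin\mathcal D]+\epsilon^4 .\tag{10}$$
Together with (9), this proves the stated bound, since $\delta_d$ is nondecreasing in $d$.

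*Step 3: finitely many bags.* Step 1 holds unchanged for the empirical law of $B$ bags, with $\pi$ replaced by its empirical version $\hat\pi$. If $B\ge m/\gamma^2$, then $\mathbb E|\hat\pi-\pi|\le\gamma$. This adds at most $\epsilon^4$ to (10). ∎

## C Proof of Theorem 3

*Step 1: conditional bias.* Freeze the nuisance estimates of one tree, and condition on $X=x'$ and $W=w$ for a fresh observation. The ratio $\rho=S^C_w/\hat S^C_w$ satisfies $\rho(0)=1$, $\rho'=\rho(\hat\lambda_w^C-\lambda_w^C)$ and $\rho\le1/\eta$. As in Tsiatis (2006, Chapter 10), integrating out the censoring time gives
$$\mathbb E[\hat Y\mid T]=y(T)\rho(T\wedge h)-\int_0^{T\wedge h}\hat Q_w\,\rho'\,ds=y(T)+\int_0^{T\wedge h}\{y(T)-\hat Q_w\}\,\rho'\,ds .$$
The last term has mean $\int_0^h\mathbb P[T>s\mid x',w]\,(Q_w-\hat Q_w)\,\rho'\,ds$.

Next, $\mathbb E[y(T)\mid X,W]=m(X)+\tau(X)\{W-e(X)\}$. So the score $\psi_{\tau(x)}$, with $y(T)$ in place of $\hat Y$, has conditional mean at $X=x'$ equal to
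$$e(1-e)\{\tau(x')-\tau(x)\}+(e-\hat e)(m-\hat m)-\tau(x)(e-\hat e)^2 .$$
Therefore $\bar\psi(x')=\mathbb E[\psi_{\tau(x)}\mid X=x']$ satisfies $|\bar\psi(x')|\le Cr(x')$. The score itself is bounded by $C$, because $\int_0^h\hat\lambda_w^C/\hat S_w^C\,ds\le1/\eta$.

*Step 2: decomposition.* Write the tree's score at $\tau(x)$ as $\sum_iw_i\psi^i_{\tau(x)}$. The weights sum to one and satisfy $0\le w_i\le1\{i\in I\}/k$. Put $\xi_i=\psi^i_{\tau(x)}-\bar\psi(X_i)$. Let $F_0$ be the average of $\sum_iw_i\xi_i$ over the trees in the bag, and let $R=\Psi(\tau(x))-F_0$. Both are bag statistics. By Step 1 and Assumption 4,
$$\mathbb E|R|=o(\epsilon_n\sqrt{v_n}).\tag{11}$$

*Step 3: moments.* Condition on the index sets, the seeds, the data outside $I$ and the covariates in $I$. By honesty, the weights and nuisance estimates are then fixed. The $\xi_i$ with $i\in I$ are independent, centered and bounded. Hence $\sum_iw_i\xi_i$ has mean zero and $L^a$ norm at most $C/\sqrt k$, where $a=3+\kappa^2$.

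Now consider one fold, and condition on the other folds and on any seeds shared by its trees. The average over its trees is a centered U-statistic of order $\ell$ plus a Monte Carlo error. The U-statistic is an average of means of at least $n/(C\ell)$ independent centered terms (Hoeffding, 1963, Section 5). The Monte Carlo error is a mean of at least $n/\ell$ terms that are independent and centered given the bag and its data. The Marcinkiewicz–Zygmund inequality applied to both parts, followed by Minkowski's inequality over folds, gives
$$(\mathbb EF_0^2)^{1/2}\le(\mathbb E|F_0|^a)^{1/a}\le C_1\sqrt{v_n}\tag{12}$$
for a constant $C_1\ge1$.

*Step 4: revealing a few observations.* Fix a set $S$. For each $i$, honesty shows that $w_i\xi_i$ has mean zero given the index sets, the seeds, $X_i$ and all observations other than $Z_i$. Thus $\mathbb E[w_i\xi_i\mid Z_S]=0$ for $i\notin S$, however strongly $Z_S$ affects the splits.

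For $i\in S$, we have $|w_i\xi_i|\le C1\{i\in I\}/k$. The event $\{i\in I\}$ is independent of the data and has probability at most $\ell/n$. Hence
$$\delta_d(F_0)\le Cd\,v_n .\tag{13}$$

*Step 5: conclusion.* Apply Theorem 2 to $F=\Psi(\tau(x))$, with $s=C_1\sqrt{v_n}$ and $\epsilon=\epsilon_n/C_1$. Its event is exactly $\{\tau(x)\in\mathcal C_n\}$. The requirement $d\le n$ holds eventually, because $v_n\ge1/n$. The first error term vanishes since $\epsilon_n\to0$, and the second vanishes by (11). By (13), the third is at most
$$Cd\,e^{C\log^3(1/\epsilon)}\sqrt{v_n}=v_n^{1/2-o(1)}\to0.\qquad∎$$

## D Proof of Proposition 4

By concavity and (3), $g'(u)\le g(u)/u\le Cu^{-(a-2)/(a-1)}$. Since $a(a-2)<(a-1)^2$, it follows that $g'\in L^{a/(a-1)}[0,1]$. Let $\mathcal W_a(F,F')=\|\mathsf q_F-\mathsf q_{F'}\|_{L^a[0,1]}$ be the Wasserstein distance between the $\mathbb P^*$-laws. Hölder's inequality gives
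$$|U^*(F)-U^*(F')|\le C\,\mathcal W_a(F,F')\le C(\mathbb E^*|F-F'|^a)^{1/a},\tag{14}$$
and likewise for $L^*$.

(i) By (12), the assumption on $\bar r$, and (14) with $F'=0$, both $L^*(\Psi(\tau(x)))$ and $U^*(\Psi(\tau(x)))$ are $O_p(\sqrt{v_n})$. For $t>\tau(x)$ we have $\Psi(t)\le\Psi(\tau(x))-\eta^2\{t-\tau(x)\}$. So any such $t$ in $\mathcal C_n$ satisfies
$$\eta^2\{t-\tau(x)\}\le U^*(\Psi(\tau(x)))+\epsilon_n\sqrt{v_n}.$$
The case $t<\tau(x)$ is symmetric.

(ii) For a standard normal law, the two functionals in (1) equal $\mp\kappa\mathbb E|z+N|$. By (14),
$$U^*(\Psi(\hat\tau(x)))=\{\kappa\mathbb E|z+N|+o_p(1)\}\,\hat s .$$
Since $V_H$ is bounded and $\operatorname{Var}^*V_H=o_p(1)$, (14) also gives
$$U^*(\Psi(\hat\tau(x)+t))=U^*(\Psi(\hat\tau(x)))-t\{\mathbb E^*V_H+o_p(1)\}$$
uniformly in $t$. Setting this equal to $-\epsilon_n\sqrt{v_n}$ yields the upper endpoint. The lower endpoint follows in the same way. ∎

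## E Proof of Proposition 5

*The example.* Let $X$ be uniform on $[0,1]$ and $x=0$, with no censoring before $h$. Let $W$ and $y(T)=1\{T\ge h\}$ be independent fair coins, independent of $X$, and use the true nuisance functions. Then $\tau\equiv0$, $r\equiv0$ and $V_H=1/4$. The variables $\varepsilon_i=4\psi_0^i$ are independent random signs, $\hat\tau_H=4\Psi(0)$, and $\hat\tau(x)=\mathbb E^*\hat\tau_H$.

Use one fold, divide each subsample evenly into $J$ and $I$, and let the number of trees per bag tend to infinity. For a given tree, let $u$ be $k^{-1/2}$ times the sum of $\varepsilon_i$ over the $k$ leftmost members of $J$. Define $v$ in the same way from $I$. For constants $A,\vartheta>0$, put
$$w(u)=\int_0^\vartheta e^{\sqrt2\,tu-t^2}\,dt,\qquad w_A(u)=\min\{1,w(u)/A\}.$$
With probability $w_A(u)$, the tree cuts off a leaf containing $x$ and exactly the $k$ leftmost members of $I$. Otherwise it makes no split. This rule is honest. Trees with no split contribute $O(\sqrt{k/n})=o(1)$ to $\sqrt k\,\hat\tau_H$ in $L^4$.

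*The limit in $n$.* Up to $o_p(k)$ indices, the sets defining $u$ and $v$ are the parts of $J$ and $I$ among the $4k$ leftmost observations. Two such sets are disjoint if they come from one tree. They share $k/2+o_p(k)$ indices if they come from different trees in one bag, and $k/4+o_p(k)$ if they come from different bags.

By the multivariate central limit theorem, jointly for any fixed number of bags and trees,
$$(u,v)\Rightarrow\Big(\frac{Y+N''}{\sqrt2},\ \frac{Y-N''}{\sqrt2}\Big),\qquad Y=\frac{N+N'}{\sqrt2}.$$
Here the normal variables are independent and standard. The variable $N$ is common to all bags, $N'$ is specific to a bag, and $N''$ is specific to a tree.

Fourth moments are bounded uniformly in $n$. So averages over trees, and $\mathbb P^*$-moments of order at most two, are uniformly approximated by averages over finitely many draws. It follows that the center and half-width of $\sqrt k\,\mathcal I_{c,b}$ converge jointly in distribution. Their limits are computed from the law, given $N$, of $\mathbb E[w_A(u)v\mid Y]$, with $(u,v)$ now denoting the Gaussian limit.

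*The limits in $A$ and $\vartheta$.* Coverage of zero is unaffected by rescaling. As $A\to\infty$, $\sqrt2A\,\mathbb E[w_A(u)v\mid Y]$ converges in $L^2$ to
$$\sqrt2\,\mathbb E[w(u)v\mid Y]=\int_0^\vartheta(Y-t)\,e^{tY-t^2/2}\,dt=e^{\vartheta Y-\vartheta^2/2}-1 .$$
Given $N$, the $L^b$ norm of $e^{\vartheta Y-\vartheta^2/2}$ is
$$M_b=\exp\{\vartheta N/\sqrt2-(2-b)\vartheta^2/4\}.$$
The limiting interval thus has center $M_1-1$ and half-width at most $2cM_b$.

Containing zero is a closed condition on the center and half-width. By the portmanteau theorem,
$$\limsup_{A\to\infty}\,\limsup_{n\to\infty}\,\mathbb P[0\in\mathcal I_{c,b}]\le\mathbb P\big[\,|M_1-1|\le2cM_b\,\big].$$
As $\vartheta\to\infty$, $M_b\to0$ almost surely for $b<2$, and $M_2\to0$ on the event $\{N<0\}$. The right side therefore has limit superior at most $\frac121\{b=2\}$. Choosing $\vartheta$ large, and then $A$ large, completes the proof. ∎
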